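# MAJORIZING-MEASURE BOUNDS ON THE COST OF CONFORMAL RECALIBRATION AFTER MANY MODEL UPDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cached calibration scores reduce the work of recomputing a conformal threshold after a model update. We ask how small that work can be when $T$ fixed updates share one cache and are accessed only through their scores. Under every distribution, each threshold must have training-conditional coverage at least $1-\alpha$ with probability $1-\delta$. With the same probability, it may overcover by at most $\Delta$ whenever scores are continuous and a metric $d$ bounds how far an example's population rank moves between models. We show that $O((T/\Delta+\gamma^2/\Delta^2)\log(1/\delta))$ model evaluations suffice in expectation, where $\gamma$ is a majorizing-measure functional of $d$. For fixed $\alpha$, we prove a matching lower bound when $d^\beta$ is also a metric for a fixed $\beta>1$. It applies to every adaptive procedure and every cache size. For arbitrary metrics, the two bounds differ by at most one logarithmic factor. On checkpoint streams with power-law drift, the cost is determined up to constants and has a phase transition at square-root drift, where a factor $\log^2T$ is necessary. Every procedure that refreshes checkpoints separately pays a factor $T$ in its place.

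## 1 INTRODUCTION

A conformal threshold belongs to one predictor. Training and compression produce many related predictors, and each needs its own threshold. Certifying coverage $1-\alpha$ with failure probability $\delta$, while overcovering by at most $\Delta$, takes of order $L/\Delta^2$ calibration scores, where $L=\log(1/\delta)$. Full recalibration pays this once per model.

Statistical rank transport (Anonymous, 2026) pays less. It measures how far an update moves the cached scores and then rescores only a block around the old threshold. If ranks move by a fraction $\varepsilon$, its work bound has order $L/\Delta+\varepsilon L/\Delta^2$ per update. That paper applies the method to 64 checkpoints, one at a time, and gives no lower bound on the number of evaluations. We ask how far any method can improve on it.

The answer depends on the geometry of the family. Let $d(s,t)$ bound the change in an example's population rank between models $s$ and $t$, and let model $0$ be the cached reference. Define

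$$
\gamma(d)=\min_{\mu}\ \max_{1\le t\le T}\ \int_0^{d(0,t)}\frac{dr}{\sqrt{\mu(B(t,r))}}, \tag{1}
$$

where $\mu$ ranges over probability measures on the updates and $B(t,r)$ is the closed ball. For fixed $\alpha$, $\delta\le1/4$ and $\Delta\le\frac12\min\{\alpha,1-\alpha\}$, we prove that the minimax expected number $Q^*(d)$ of score evaluations satisfies

$$
cL\left(\frac T\Delta+\frac{\gamma(d)^2}{\Lambda\Delta^2}\right)\le Q^*(d)\le CL\left(\frac T\Delta+\frac{\gamma(d)^2}{\Delta^2}\right),
\qquad \Lambda=\log\min\{2T,1/\Delta\}. \tag{2}
$$

If $d^\beta$ is a metric for some $\beta\in(1,2]$, then $\Lambda$ can be replaced by $1/(\beta-1)$. The bounds then match for fixed $\beta$. This case includes all ultrametrics and all fine-tuning trees along which squared distances add.

Equation (2) has three consequences. First, the $L/\Delta$ evaluations that rank transport spends checking each update are necessary for a distribution-free training-conditional guarantee, even when the update changes nothing. Second, for a single update the remaining cost is quadratic in the rank displacement, whereas the block cost is linear. Third, updates can share most of that remaining cost. For a stream with $d(s,t)=\varepsilon\sqrt{|s-t|/T}$, the coefficient of $L/\Delta^2$ is $\varepsilon T$ in the rank-transport bound and $\varepsilon^2T$ for the best separate refresh. The optimum is $\varepsilon^2\log^2T$.

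## 2 RELATED WORK AND PROBLEM SETUP

Anonymous (2026) introduced the cached-score problem and the cost measure used here. We adopt the training-conditional version of its guarantee, a notion studied by Vovk (2012). Prediction-powered and active inference correct a cheap proxy with a few expensive observations (Angelopoulos et al., 2023; Zrnic & Candès, 2024). Xu et al. (2024) obtain active risk control by combining inverse-probability weights with betting (Waudby-Smith & Ramdas, 2024), and our final test does the same. In our problem every update can also be a proxy for other updates, at a cost that the procedure must allocate.

The closest algorithmic precedent is multilevel Monte Carlo with selective refinement (Elfverson et al., 2016; Haji-Ali et al., 2021). It estimates one failure probability by refining only samples near the critical value. Its upper bounds already show three regimes, with a squared logarithm at the transition. Heinrich & Sindambiwe (1999) study multilevel estimation and its complexity for smooth parametric integrals. Our estimator is the coupled sum of Rhee & Glynn (2015) with score-dependent stopping probabilities. The new elements are its allocation over an arbitrary metric space of models and the lower bounds.

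Dynamic estimation reuses queries along a sequence. Woodruff et al. (2022) use a binary tree to track matrix traces. Gokhale et al. (2026) track integrals at a cost governed by the $L^2$ path length of the integrands. Coverage indicators of models at rank distance $d$ can be of order $\sqrt d$ apart in $L^2$. On the stream above, their bound therefore has coefficient $\sqrt\varepsilon\,T^{3/4}$. It needs weaker assumptions than ours, but it does not use an example's distance from the threshold.

Functionals of the form (1) control suprema of processes with bounded second moments of increments (Talagrand, 1990). They also characterize almost sure convergence of orthogonal series (Bednorz, 2013). The condition that a power $d^\beta$ is a metric appears in the sample-boundedness characterization of Bednorz (2010). These results suggest the functional, but they concern suprema rather than queries, and our proofs do not invoke them.

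We now fix the model. An example has a score vector $b=(b_0,\dots,b_T)$ with law $P$ and marginal distribution functions $F_t$. A procedure receives $n$ iid examples and sees their reference scores $b_0$ for free. One *evaluation* reveals one further coordinate of one example. Evaluations may be randomized and adaptive, and may visit the models in any order. The procedure returns thresholds $\widehat q_1,\dots,\widehat q_T$, and the conditional coverage of model $t$ is $F_t(\widehat q_t)$.

Throughout,

$$
p=1-\alpha,\qquad 0<\delta\le\tfrac14,\qquad L=\log(1/\delta),\qquad 0<\Delta\le\tfrac12\min\{p,\alpha\}.
$$

Constants $C$ are universal, and constants $c>0$ depend only on $\alpha$. A procedure is *valid* if, for every law $P$ and every $t$,

$$
\mathbb P\{F_t(\widehat q_t)\ge p\}\ge1-\delta. \tag{3}
$$

It is *tight at $P$* if, for every $t$,

$$
\mathbb P\{F_t(\widehat q_t)\le p+\Delta\}\ge1-\delta. \tag{4}
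$$

Replacing $\delta$ by $\delta/T$ makes either statement simultaneous over the family.

Let $d$ be a metric on $\{0,\dots,T\}$ of diameter at most one. Write $u_t=F_t(b_t)$ for the population rank. The class $\mathcal P(d)$ consists of the laws with continuous marginals such that $|u_s-u_t|\le d(s,t)$ almost surely for all $s,t$. With $Q$ the number of evaluations, set

$$
Q^*(d)=\inf\ \sup_{P\in\mathcal P(d)}\mathbb E_PQ.
$$

The infimum runs over all $n$ and all valid procedures that are tight on $\mathcal P(d)$.

Rank distance is a scale-free form of the transport residual. Suppose that $|b_t-h(b_0)|\le\varepsilon_R$ for a nondecreasing $h$, and that $h(b_0)$ has distribution function $G$ with density at most $\rho$. Then $u_t$ lies between the two values $G(h(b_0)\pm2\varepsilon_R)$, so $|u_t-u_0|\le2\rho\varepsilon_R$. Corollary 6 of Anonymous (2026) charges $4n\rho\varepsilon_R$ for the boundary mass. With $n$ of order $L/\Delta^2$, this is the linear term quoted in Section 1.

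## 3 CHAINED REFRESH FROM A MAJORIZING MEASURE

### 3.1 Evaluation schedules

A *schedule* for $d$ is a finite rooted tree whose nodes are labeled by models, with the root labeled $0$. Each update $t$ has a designated node labeled $t$. Let $\mathrm{path}(t)$ list the nonroot nodes from the root to that node. Every nonroot node must lie on some such path.

A nonroot node $e$ has a width $w_e>0$ and a weight $c_e>0$, and $s_e$ denotes the label of its parent. For every $t$ we require

$$
d(s_e,t)\le w_e\ \text{ for all } e\in\mathrm{path}(t),\qquad
\sum_{e\in\mathrm{path}(t)}\frac{w_e^2}{c_e}\le1,\qquad
\sum_{e\in\mathrm{path}(t)}\frac{\Delta}{w_e^2}\le1. \tag{5}
$$

In particular, $c_e\ge w_e^2\ge\Delta$. Up to constants, node $e$ will cost $c_e$ evaluations per example and add variance $w_e^2/c_e$ to each update below it.

**Proposition 1 (Schedule construction).** *Every metric $d$ on $\{0,\dots,T\}$, of any diameter, has a schedule with $\sum_ec_e\le C(\gamma(d)^2+T\Delta)$.*

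### 3.2 Randomized rescoring

Evaluate every model on a *panel* of $m$ examples, and let $\widehat F_s$ be the resulting empirical distribution functions. For each of $N$ further examples, draw an independent uniform variable $U\in[0,1]$. Set $\pi_{\rm root}=1$ and

$$
\pi_e^0=\begin{cases}c_e/w_e,&|\widehat F_{s_e}(b_{s_e})-p|\le3w_e,\\ c_e,&\text{otherwise},\end{cases}
\qquad \pi_e=\min\{\pi_{\mathrm{parent}(e)},\pi_e^0\}. \tag{6}
$$

We call the first case the *window* of $e$. The model at $e$ is evaluated exactly when $U\le\pi_e$. An example skipped at a node is skipped at all its descendants, so the rule uses only observed scores.

Fix $t$. Number the nodes of $\mathrm{path}(t)$ as $1,\dots,k$, with labels $t_1,\dots,t_k=t$, and let $t_0=0$ and $\pi_0=1$. Put $g_j=\mathbf 1\{\widehat F_{t_j}(b_{t_j})\le p\}$ for $j<k$, and $g_k=\mathbf 1\{b_t\le x\}$. The following quantity is observable:

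$$
\Psi_t(x)=g_0+\sum_{j=1}^k\frac{\mathbf 1\{U\le\pi_j\}}{\pi_j}(g_j-g_{j-1}). \tag{7}
$$

**Proposition 2 (Unbiased coverage indicators).** *Condition on the panel. For every score vector, $\Psi_t(x)$ is nondecreasing in $x$, satisfies $|\Psi_t(x)-p|\le1/\Delta$, and has mean $\mathbf 1\{b_t\le x\}$ over $U$. Suppose also that the marginals are continuous and that every $e\in\mathrm{path}(t)$ satisfies*

$$
\|\widehat F_{s_e}-F_{s_e}\|_\infty\le w_e,\qquad P\{|u_t-u_{s_e}|>w_e\}\le\Delta. \tag{8}
$$

*Then $\mathbb E(\Psi_t(x^+)-p)^2\le10$ whenever $F_t(x^+)=p+\Delta$.*

Unbiasedness does not depend on the metric being correct. A wrong metric can therefore enlarge the prediction sets, but it cannot break validity.

### 3.3 The threshold

Let $\Psi_{it}$ be the value of (7) on example $i$. With $\inf\emptyset=+\infty$, *chained refresh* returns

$$
\widehat q_t=\inf\{x:K_t(x)\ge1/\delta\},\qquad
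K_t(x)=\prod_{i=1}^N\Big(1+\frac{\Delta}{40}\big(\Psi_{it}(x)-p\big)\Big). \tag{9}
$$

**Theorem 3 (Chained refresh).** *Take any schedule for $d$, and let $m=\lceil L/\Delta\rceil$ and $N=\lceil240L/\Delta^2\rceil$. Chained refresh is valid. At every $P\in\mathcal P(d)$, it is tight and has $\mathbb E_PQ\le Tm+8N\sum_ec_e$. Consequently,*

$$
Q^*(d)\le CL\left(\frac T\Delta+\frac{\gamma(d)^2}{\Delta^2}\right).
$$

The cache holds $m+N=O(L/\Delta^2)$ examples, regardless of $T$.

### 3.4 Unknown distances

The panel can also supply the metric. For $s\ne t$, define

$$
\widehat d(s,t)=2\sqrt\Delta+\max_{i\in\text{panel}}|\widehat F_s(b_{is})-\widehat F_t(b_{it})|. \tag{10}
$$

**Theorem 4 (Refresh without a known metric).** *Run chained refresh with $m=\lceil\Delta^{-1}\log(8(T+1)^2/\delta)\rceil$, the same $N$, and the schedule of Proposition 1 for $\widehat d$. This procedure is valid. For every $d$ and every $P\in\mathcal P(d)$, it is tight at $P$. Moreover, with probability at least $1-\delta$ over the panel,*

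$$
\mathbb E_P[Q\mid\text{panel}]\le C\left(\frac{T\log(T/\delta)}{\Delta}+\frac{L\gamma(d)^2}{\Delta^2}\right).
$$

When $\delta\le1/T$, this has the same order as the bound of Theorem 3.

## 4 LOWER BOUNDS

### 4.1 The cost of distribution-free validity

**Proposition 5 (Checking an unchanged model).** *Let $P$ be the law with $b_0=\dots=b_T$ uniform on $[0,1]$. Every valid procedure that is tight at $P$ has $\mathbb E_PQ\ge pTL/(8\Delta)$.*

This law belongs to every class $\mathcal P(d)$, so it gives the first term of (2).

### 4.2 A population that is hard at many scales

For a probability vector $\mu=(\mu_t)$ on the updates, write $\mu(t,r)=\mu(B(t,r))$ when $r<d(0,t)$. Set $\mu(t,r)=\infty$ otherwise, as if the free reference had infinite mass. Let $\kappa=\min\{p,\alpha,1/96\}$.

**Proposition 6 (Multiscale lower bound).** *Suppose $d^\beta$ is a metric for some $\beta\in[1,2]$. Let $\mathcal R\subset\{1/2,1/4,\dots\}$ be finite, and let $\eta\in(0,1/4]$ satisfy*

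$$
\eta\sum_{r\in\mathcal R,\ r>x}(x/r)^{\beta-1}\le1\qquad\text{for all }x>0. \tag{11}
$$

*Let $\nu$ be a probability vector on the updates whose nonzero entries are at least $1/(2T)$. On its support, define*

$$
H(t)=\sum_{r\in\mathcal R,\ 8r<d(0,t)}\frac{r\,\nu(t,r/2)}{\nu(t,8r)^{3/2}}.
$$

*Assume that $\nu\{H\ge h\}\ge1/2$ and $\kappa\eta h\ge6\Delta\sqrt{2T}$. Then there is a law $P\in\mathcal P(d)$ such that every valid procedure that is tight at $P$ has*

$$
\mathbb E_PQ\ge\frac{\kappa^2}{576}\cdot\frac{\eta h^2L}{\Delta^2}.
$$

*This remains true if (3) is required only on $\mathcal P(d)$.*

In the hard population, a fraction of order $r$ of the examples lies near the threshold and crosses it on random balls of models of radius about $r$. Independent bits decide which balls are used. The coverage of one model depends on bits at every scale, while one evaluation reveals at most one bit. Condition (11) keeps the score density bounded when the scales are superposed, which places the law in $\mathcal P(d)$.

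**Theorem 7 (Lower bounds for recalibration).** *Let $\Lambda=\log\min\{2T,1/\Delta\}$.*

*(a) If $d^\beta$ is a metric for some $\beta\in(1,2]$, then*
$$Q^*(d)\ge cL\left(\frac T\Delta+\frac{(\beta-1)\gamma(d)^2}{\Delta^2}\right).$$

*(b) For every metric $d$,*
$$Q^*(d)\ge cL\left(\frac T\Delta+\frac{\gamma(d)^2}{\Lambda\Delta^2}\right).$$

*(c) If the reference and $J$ of the updates are pairwise at distance at least $\ell$, then*
$$Q^*(d)\ge cL\left(\frac T\Delta+\frac{J\ell^2}{\Delta^2}\right).$$

For one update, $\gamma(d)=d(0,1)$. Theorems 3 and 7 then give $Q^*(d)\asymp L/\Delta+d(0,1)^2L/\Delta^2$.

### 4.3 Separate refresh

Call a procedure *separate* if it consists of $T$ subprocedures, where the $t$th sees only the cache and its own evaluations of model $t$. Rank transport, full recalibration and calibration on a small fresh split are all separate.

**Proposition 8 (Cost of separate refresh).** *Restricted to separate procedures, the minimax cost has order*

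$$
L\left(\frac T\Delta+\frac1{\Delta^2}\sum_{t=1}^Td(0,t)^2\right),
$$

*with constants depending only on $\alpha$.*

A better transport map, residual radius or block rule cannot beat this bound. Further savings require evaluations of one update to be used for another.

## 5 CHECKPOINT STREAMS AND PARAMETER GRIDS

Fix $\varepsilon\in(0,1]$ and $T\ge2$. A *stream with exponent $\chi\in(0,1]$* has $d(s,t)=\varepsilon(|s-t|/T)^\chi$. A *$k$-parameter grid* indexes the models by $\{0,1/G,\dots,1\}^k$, with the reference at the origin and $d(s,t)=\varepsilon\|s-t\|_\infty$. It represents, for example, a sweep over $k$ model-merging coefficients.

**Corollary 9 (Streams and grids).** *For these families, $Q^*(d)\asymp L(T/\Delta+\Gamma/\Delta^2)$ with $\Gamma$ as in Table 1. Constants depend only on $\alpha$ and on $\chi$ or $k$. For streams with known $(T,\varepsilon,\chi)$, the upper bound is attained online: each checkpoint is evaluated only when it arrives, and its threshold is returned at once.*

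| Family | Rank-transport bound | Best separate refresh | Optimal $\Gamma$ |
|---|---|---|---|
| Stream, $\chi>1/2$ | $\varepsilon T$ | $\varepsilon^2T$ | $\varepsilon^2$ |
| Stream, $\chi=1/2$ | $\varepsilon T$ | $\varepsilon^2T$ | $\varepsilon^2\log^2T$ |
| Stream, $\chi<1/2$ | $\varepsilon T$ | $\varepsilon^2T$ | $\varepsilon^2T^{1-2\chi}$ |
| Grid, $k=2$ | $\varepsilon T$ | $\varepsilon^2T$ | between $\varepsilon^2\log T$ and $\varepsilon^2\log^2T$ |
| Grid, $k\ge3$ | $\varepsilon T$ | $\varepsilon^2T$ | $\varepsilon^2T^{1-2/k}$ |

Table 1: Order of the total work, in units of one full recalibration, $L/\Delta^2$. Every entry omits the common additive term $T\Delta$. The rank-transport column evaluates that method's work bound with $\rho\varepsilon_R$ of order $d(0,t)$.

The lower bounds allow a procedure to see all checkpoints in advance and to revisit them. On these streams, such access saves at most a constant factor.

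## 6 DISCUSSION, LIMITATIONS, AND CONCLUSION

Recalibrating a family has two costs. Distribution-free validity requires of order $L/\Delta$ evaluations of each update. The remaining work can be shared, and a majorizing measure describes how far. The description is exact up to constants when a fixed power $d^\beta$ with $\beta>1$ is a metric, and within the factor $\Lambda$ otherwise. We have not closed that gap, which remains for the two-parameter grid.

The bounds are minimax over $\mathcal P(d)$, so a particular population may be easier. They concern training-conditional coverage and updates fixed independently of the cache. The lower bounds do not cover procedures that need only marginal coverage, or that inspect inputs or model weights. We count model evaluations only. Our constants are large and untuned, and we claim no improvement at the sample sizes used in the experiments of Anonymous (2026).

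## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Appendices A, B and C prove the results of Sections 3, 4 and 5, respectively.

## REFERENCES

A. N. Angelopoulos, S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic. Prediction-powered inference. *Science*, 382:669–674, 2023.

Anonymous. Statistical rank transport for efficient conformal recalibration after model updates. Under review at ICLR 2027, 2026.

W. Bednorz. Majorizing measures on metric spaces. *C. R. Acad. Sci. Paris, Ser. I*, 348:75–78, 2010.

W. Bednorz. The majorizing measure approach to the sample boundedness. arXiv:1211.3898, 2012.

W. Bednorz. The complete characterization of a.s. convergence of orthogonal series. *Annals of Probability*, 41:1055–1071, 2013.

G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing*, 34, 2005.

D. Elfverson, F. Hellman, and A. Målqvist. A multilevel Monte Carlo method for computing failure probabilities. *SIAM/ASA Journal on Uncertainty Quantification*, 4, 2016.

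P. Gokhale, M. Khodak, and S. Silwal. Dynamic estimation of slowly varying sequences. arXiv:2606.23655, 2026.

A.-L. Haji-Ali, J. Spence, and A. Teckentrup. Adaptive multilevel Monte Carlo for probabilities. arXiv:2107.09148, 2021.

S. Heinrich and E. Sindambiwe. Monte Carlo complexity of parametric integration. *Journal of Complexity*, 15, 1999.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17, 2016.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18, 1990.

B. Matérn. *Spatial Variation*. Springer, 2nd edition, 1986.

C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 2015.

M. Talagrand. Sample boundedness of stochastic processes under increment conditions. *Annals of Probability*, 18:1–49, 1990.

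V. Vovk. Conditional validity of inductive conformal predictors. In *Asian Conference on Machine Learning*, 2012.

I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B*, 86, 2024.

D. P. Woodruff, F. Zhang, and Q. Zhang. Optimal query complexities for dynamic trace estimation. arXiv:2209.15219, 2022.

Z. Xu, N. Karampatziakis, and P. Mineiro. Active, anytime-valid risk controlling prediction sets. arXiv:2406.10490, 2024.

T. Zrnic and E. J. Candès. Active statistical inference. In *International Conference on Machine Learning*, 2024.

## A PROOFS FOR CHAINED REFRESH

We use the notation $\mu(t,r)$ of Section 4.2. Put

$$
I_\mu(t)=\int_0^\infty\mu(t,r)^{-1/2}\,dr,\qquad a_\mu(t,r)=r\,\mu(t,r)^{-1/2}.
$$

Then $\gamma(d)=\min_\mu\max_tI_\mu(t)$, and the minimum is attained by lower semicontinuity. The integrand is nonincreasing, so for every $x>0$,

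$$
I_\mu(t)\le\sum_{i\in\mathbb Z}a_\mu(t,2^ix)\le2I_\mu(t). \tag{12}
$$

The functional $\gamma$ is nondecreasing in $d$. Let $d+y$ denote the metric obtained by adding $y>0$ to all nonzero distances. Its balls of radius $r<y$ are singletons, and its balls of radius $r\ge y$ are $d$-balls of radius $r-y$. Averaging an optimal measure for $d$ with the uniform measure therefore gives

$$
\gamma(d+y)\le\sqrt2\,\gamma(d)+y\sqrt{2T}. \tag{13}
$$

The next lemma removes the need for a doubling condition. Its proof iterates over expanding balls in the manner of De Giorgi and Moser.

**Lemma 10 (Ball mass).** *If $\mu$ has full support and $d(0,v)>2r$, then*

$$
\sqrt{\mu(v,r)}\le4\sum_{i\ge1}4^{-i}\sum_{s\in B(v,2r)}\frac{\mu_s}{\sqrt{\mu(s,2^{-i}r)}}.
$$

*Proof.* Let $A_i$ be the inner sum. Let $B_i=B(v,(2-2^{1-i})r)$ and $m_i=\mu(B_i)$, so that $m_1=\mu(v,r)>0$ and $m_1\le m_i\le1$. For $s\in B_i$ we have $B(s,2^{-i}r)\subseteq B_{i+1}$. Hence $A_i\ge m_i/\sqrt{m_{i+1}}$. The arithmetic–geometric mean inequality with weights $2^{-i}$ gives

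$$
\sum_{i\ge1}2^{-i}\,(2^{-i}A_i)\ge\prod_{i\ge1}\left(\frac{2^{-i}m_i}{\sqrt{m_{i+1}}}\right)^{2^{-i}}=\frac{\sqrt{m_1}}4.
$$

The equality holds because $\sum_ii2^{-i}=2$ and the powers of $m_2,m_3,\dots$ cancel. □

*Proof of Proposition 1.* A schedule for a larger metric is also a schedule for $d$. By (13), we may replace $d$ by $d+5\sqrt\Delta$ and prove the bound $C\gamma^2$ for the new metric. Let $\mu$ be optimal for it. This measure has full support, since every $I_\mu(t)$ is finite.

*The tree.* Put $r_j=8^j\sqrt\Delta$ for $j\ge0$. Scan the models in nonincreasing order of $\mu(v,r_j)$, starting with $0$. Keep a model if its distance from every model already kept exceeds $4r_j$. Call the resulting set $\mathcal N_j$. Every model $v$ then has some $\phi_j(v)\in\mathcal N_j$ with

$$
d(v,\phi_j(v))\le4r_j,\qquad \mu(\phi_j(v),r_j)\ge\mu(v,r_j).
$$

The set $\mathcal N_0$ contains all models, and $\mathcal N_j=\{0\}$ for large $j$.

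The nonroot nodes are the pairs $(v,j)$ with $v\in\mathcal N_j\setminus\{0\}$, labeled $v$. The parent of $(v,j)$ is $(\phi_{j+1}(v),j+1)$, or the root if $\phi_{j+1}(v)=0$. Designate $(t,0)$ for update $t$, and discard the nodes that lie on no path. Set

$$
w_{(v,j)}=40r_j,\qquad c_{(v,j)}=A\gamma\,r_j\sqrt{\mu(v,r_j)},\qquad A=16\cdot40^2.
$$

*The path conditions.* Let $v_0=t$ and $v_j=\phi_j(v_{j-1})$, until $0$ is reached. Then $d(t,v_j)\le4(r_1+\dots+r_j)\le5r_j$. The parent of $(v_j,j)$ is thus within $40r_j$ of $t$, which is the first condition in (5). The third condition follows by summing a geometric series.

For $j\ge1$ we have $B(t,r_j/8)\subseteq B(v_{j-1},r_j)$, so

$$
\mu(v_j,r_j)\ge\mu(v_{j-1},r_j)\ge\mu(t,r_j/8).
$$

The outer inequality also holds for $j=0$. By (12),

$$
\sum_{e\in\mathrm{path}(t)}\frac{w_e^2}{c_e}\le\frac{40^2}{A\gamma}\cdot8\sum_{j\ge0}a_\mu(t,r_j/8)\le1.
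$$

*The total weight.* For fixed $j$, the balls $B(v,2r_j)$ with $v\in\mathcal N_j\setminus\{0\}$ are disjoint and avoid $0$. Lemma 10 and (12) give

$$
\sum_j\sum_{v\in\mathcal N_j\setminus\{0\}}r_j\sqrt{\mu(v,r_j)}
\le4\sum_{i\ge1}2^{-i}\sum_s\mu_s\sum_ja_\mu(s,2^{-i}r_j)\le8\gamma.
$$

Hence $\sum_ec_e\le8A\gamma^2$. □

*Proof of Proposition 2.* Only $g_k$ depends on $x$, and its coefficient is nonnegative. This gives monotonicity.

Fix the score vector, which fixes every $\pi_j$ and $g_j$. Let $M_j=\mathbf 1\{U\le\pi_j\}/\pi_j$, so that $M_0=1$. Each $M_j$ has mean one, so the mean of (7) telescopes to $g_k$. Summation by parts gives

$$
\Psi_t(x)-g_k=\sum_{j=1}^k(M_j-M_{j-1})(g_k-g_{j-1}). \tag{14}
$$

Let $l$ be the last index with $U\le\pi_l$. Later terms of (7) vanish, so (14) also holds with $l$ in place of $k$. Since $M_0\le\dots\le M_l$, we get $|\Psi_t(x)-g_l|\le1/\pi_l-1$. Both values in (6) are at least $\Delta$, because $c_e\ge w_e^2\ge\Delta$. Therefore $|\Psi_t(x)-p|\le1/\Delta$.

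For $i\le j$ we have $\mathbb E_UM_iM_j=1/\pi_i$. The increments of $M$ are thus orthogonal, with second moments $1/\pi_j-1/\pi_{j-1}$. This difference vanishes unless $\pi_j=\pi_j^0$, so it is at most $1/\pi_j^0$. By (14),

$$
\mathbb E_U(\Psi_t(x)-g_k)^2\le\sum_{j=1}^k\frac{\mathbf 1\{g_k\ne g_{j-1}\}}{\pi_j^0}. \tag{15}
$$

Now take $x=x^+$ and assume (8). Inside the window of node $j$ we have $|u_{t_{j-1}}-p|\le4w_j$. The window therefore has probability at most $8w_j$.

Outside the window, $u_{t_{j-1}}$ is more than $2w_j$ from $p$, on the side indicated by $g_{j-1}$. If also $|u_t-u_{t_{j-1}}|\le w_j$, then $u_t$ is on the same side and more than $w_j\ge\Delta$ from $p$. In that case $g_k=g_{j-1}$.

The $j$th term of (15) thus has expectation at most $(8w_j^2+\Delta)/c_j\le9w_j^2/c_j$. By (5), the sum is at most $9$. Adding $\mathbb E(g_k-p)^2\le1$ completes the proof. □

*Proof of Theorem 3.* *Validity.* Condition on the panel. The factors in (9) are iid, positive and nondecreasing in $x$. Let $q=\inf\{x:F_t(x)\ge p\}$. If $F_t(\widehat q_t)<p$, then $\widehat q_t<q$, and hence $K_t(q-)\ge1/\delta$. Unbiasedness and bounded convergence give

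$$
\mathbb EK_t(q-)=\Big(1+\frac\Delta{40}\big(F_t(q-)-p\big)\Big)^N\le1.
$$

Markov's inequality proves (3), for every law.

*Tightness.* Condition on a panel satisfying (8), and let $z=\Delta(\Psi_t(x^+)-p)/40$. Then $|z|\le1/40$, so $(1+z)^{-1}\le1-z+2z^2$. By Proposition 2,

$$
\mathbb E(1+z)^{-1}\le1-\frac{\Delta^2}{40}+\frac{20\Delta^2}{1600}=1-\frac{\Delta^2}{80}.
$$

Markov's inequality for $1/K_t(x^+)$ gives

$$
\mathbb P\{K_t(x^+)<1/\delta\}\le\delta^{-1}e^{-N\Delta^2/80}\le\delta^2.
$$

Outside this event, $\widehat q_t\le x^+$.

The second part of (8) holds on $\mathcal P(d)$ by (5). For the first part we use the inequality $\mathbb P\{\|\widehat F_s-F_s\|_\infty>w\}\le2e^{-2mw^2}$ (Massart, 1990). Since $e^{-2Ly}\le e^{-2L}/y$ for $y\ge1$, the probability that (8) fails is at most

$$
\sum_{e\in\mathrm{path}(t)}2e^{-2Lw_e^2/\Delta}\le2\delta^2\sum_{e\in\mathrm{path}(t)}\frac{\Delta}{w_e^2}\le2\delta^2.
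$$

The total failure probability is at most $3\delta^2\le\delta$.

*Cost.* For an example outside the panel, $m\widehat F_s(b_s)$ is uniform on $\{0,\dots,m\}$. The window of $e$ therefore has unconditional probability at most $6w_e+1/m\le7w_e$. Hence $\mathbb E\pi_e\le\mathbb E\pi_e^0\le8c_e$. Sum over nodes and examples, add the $Tm$ panel evaluations, and apply Proposition 1. □

*Proof of Theorem 4.* Equation (10) defines a metric. The validity proof above conditions on the panel, so it also applies to a schedule chosen from the panel.

Let $P\in\mathcal P(d)$, and let $D(s,t)$ be the panel maximum of $|u_{is}-u_{it}|$. We use Proposition 1 of Anonymous (2026): the population mass strictly above the maximum of $m$ iid observations exceeds $\Delta$ with probability at most $(1-\Delta)^m$. Combine it with Massart's inequality and a union bound. Outside an event of probability at most $2(T+1)^2e^{-m\Delta}\le\delta/4$, all $s,t$ satisfy

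$$
\|\widehat F_s-F_s\|_\infty\le\sqrt\Delta,\qquad P\{|u_s-u_t|>D(s,t)\}\le\Delta.
$$

For such a panel, $D\le\widehat d\le d+4\sqrt\Delta$, and (8) holds at every node. Tightness therefore fails with probability at most $\delta/4+\delta^2\le\delta$.

For the same panels, each window has conditional probability at most $8w_e$. The conditional expected cost is thus at most $Tm+9N\sum_ec_e$. Proposition 1 and (13) bound $\sum_ec_e$ by $C(\gamma(d)^2+T\Delta)$. □

## B PROOFS FOR THE LOWER BOUNDS

Write $\mathrm{kl}(x,y)$ for the Kullback–Leibler divergence between Bernoulli laws with means $x$ and $y$. We use the standard adaptive change of measure (see Kaufmann et al., 2016) in the following form.

**Lemma 11 (Reading hidden bits).** *Suppose that under both $P$ and $P'$ an example is the same function of side information and finitely many bits. Suppose that the side information has the same law under both, and that the bits are conditionally independent given it. Let a procedure see all side information and read bits adaptively. If an event $E$ determined by its output has $\mathbb P_P(E)\ge1-\delta$ and $\mathbb P_{P'}(E)\le\delta$, then*

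$$
\mathbb E_P\sum_{\text{distinct bits }\xi\text{ read}}\mathrm{kl}(x_\xi,x'_\xi)\ge L/4,
$$

*where $x_\xi$ and $x'_\xi$ are the conditional means of the bit under $P$ and $P'$.*

*Proof.* Include the side information and the procedure's random seed in the transcript. Given the past, an unread bit still has its original conditional law. By the chain rule, the left side is the divergence between the two transcript laws. By data processing, it is at least

$$
\mathrm{kl}(1-\delta,\delta)=(1-2\delta)\log\frac{1-\delta}\delta\ge\frac12\log\frac3{4\delta}\ge\frac L4.\qquad\square
$$

*Proof of Proposition 5.* Fix $t$ and let $\zeta=\Delta/p\le1/2$. Under $P'$, replace $b_t$ by $b_0+1$ independently with probability $\zeta$. A threshold of at most $p+\Delta$ then has coverage at most $(1-\zeta)(p+\Delta)<p$. Lemma 11 therefore applies to $E=\{\widehat q_t\le p+\Delta\}$.

Only evaluations of model $t$ read a replacement bit, and each such bit contributes $\mathrm{kl}(0,\zeta)\le2\zeta$. Under $P$, model $t$ thus receives at least $pL/(8\Delta)$ evaluations in expectation. Sum over $t$. □

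*Proof of Proposition 6.* The construction uses hard-core thinning (Matérn, 1986) and a random radius, as in the partitions of Calinescu et al. (2005).

*Step 1: the population.* For each $r\in\mathcal R$, an example is *moving of type $r$* with probability $\kappa r$. The total moving mass $\omega$ is at most $\kappa$. All other examples are *static* and have the same score under every model. That score is uniform on $[-3,-2]$ with total mass $p-\omega/2$, and uniform on $[2,3]$ with total mass $\alpha-\omega/2$.

A moving example of type $r$ is generated from the following independent draws.

1. Give each $v$ in the support of $\nu$ an exponential clock of rate $\nu_v$. Call $v$ a *center* if $d(0,v)>4r$ and its clock is the smallest in $B(v,4r)$.
2. Draw $R$ uniformly from $(r^\beta/2,r^\beta)$, draw $V$ uniformly from $[1,2]$, and draw a fair sign $\sigma$.
3. Make each center *active* independently with probability $\eta$.

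With $\varphi(y)=\mathrm{sign}(y)|y|^{1/\beta}$, set

$$
W_t=\varphi\Big(\max\Big\{-r^\beta,\ \max_{v\text{ active}}\big(R-d(t,v)^\beta\big)\Big\}\Big),\qquad b_t=\sigma VW_t.
$$

Call this law $P$. The activity indicators are the hidden bits, and everything else is side information.

Centers are more than $4r$ apart, and a center affects $W_t$ only if it is within $2r$ of $t$. An evaluation can therefore be answered by reading at most one bit. The cached score requires no bit. Since $W_t\ne0$ almost surely and $\sigma$ is symmetric, $F_t(0)=p$ for every $t$.

*Step 2: membership in $\mathcal P(d)$.* The argument of $\varphi$ is 1-Lipschitz in the metric $d^\beta$, and $|\varphi(y)-\varphi(y')|\le2|y-y'|^{1/\beta}$. Moving examples therefore satisfy $|b_s-b_t|\le4d(s,t)$. They also satisfy $|b_t|\le2r\le1$.

Consider a type $r>x$. The event $|W_t|\le x$ requires a center $v$ within $2r$ of $t$ that is active and has $|R-d(t,v)^\beta|\le x^\beta$. There is at most one center that close, so the conditional probability is at most $4\eta(x/r)^\beta$. The types $r\le x$ have total mass at most $2\kappa x$. By (11),

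$$
P\{\text{moving},\ |W_t|\le x\}\le2\kappa x+4\kappa\eta x\sum_{r\in\mathcal R,\ r>x}(x/r)^{\beta-1}\le6\kappa x.
$$

Let $G_t(y)=P\{\text{moving},\ b_t\le y\}$. Its density at $y\ne0$ is

$$
\mathbb E\left[\frac{\mathbf 1\{\text{moving},\ |y|/2\le|W_t|\le|y|\}}{2|W_t|}\right]\le6\kappa.
$$

For a moving example, it follows that

$$
G_t(b_t)\le G_s\big(b_s+8d(s,t)\big)\le G_s(b_s)+48\kappa\,d(s,t).
$$

On $[-1,1]$ we have $F_t=p-\omega/2+G_t$. By symmetry in $s$ and $t$, moving examples satisfy $|u_s-u_t|\le48\kappa\,d(s,t)\le d(s,t)/2$. Static examples have the same rank under every model. Hence $P\in\mathcal P(d)$.

*Step 3: the alternatives.* Put $\theta=6\Delta/(\kappa\eta h)$, so that $\theta\le(2T)^{-1/2}$. Fix $t$ in the support of $\nu$ with $H(t)\ge h$. Define $P^t$ by one change to $P$. In an example with $\sigma=1$ and type $r$ satisfying $8r<d(0,t)$, the center within $r/2$ of $t$, if there is one, is active with probability

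$$
\eta'=\eta\big(1+\theta/\sqrt{\nu(t,8r)}\big).
$$

Since $\nu(t,8r)\ge1/(2T)$, we have $\eta'\le2\eta$. At most one bit per example changes its law, so $P^t\le2P$. The moving densities are then at most $12\kappa$, and the argument of Step 2 gives $P^t\in\mathcal P(d)$.

Let $8r<d(0,t)$. Each $v\in B(t,r/2)$ in the support of $\nu$ is a center with probability $\nu_v/\nu(v,4r)\ge\nu_v/\nu(t,8r)$. These events are disjoint, so their union has probability at least $\nu(t,r/2)/\nu(t,8r)$. Given such a center and $\sigma=1$, we have $b_t>0$ exactly when the center is active, because $(r/2)^\beta<R$.

Let $F'$ be the distribution function of $b_t$ under $P^t$. Summing over types gives

$$
F'(0)\le p-\tfrac12\kappa\eta\theta H(t)\le p-3\Delta.
$$

If $x>0$ and $F_t(x)\le p+\Delta$, then $F'(x)-F'(0)\le2\Delta$, because $P^t\le2P$. Every $x$ with $F_t(x)\le p+\Delta$ therefore has $F'(x)<p$. By tightness at $P$ and validity at $P^t$, Lemma 11 applies to the event $\{F_t(\widehat q_t)\le p+\Delta\}$.

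*Step 4: averaging over models.* A changed bit has

$$
\mathrm{kl}(\eta,\eta')\le\frac{(\eta'-\eta)^2}{\eta'(1-\eta')}\le\frac{2\eta\theta^2}{\nu(t,8r)}.
$$

Writing $v$ and $r$ for the center and type of a bit, Lemma 11 yields

$$
\frac L4\le2\eta\theta^2\,\mathbb E_P\sum_{\text{bits read}}\frac{\mathbf 1\{d(t,v)\le r/2\}}{\nu(t,8r)}.
$$

Multiply by $\nu_t$ and sum over the $t$ with $H(t)\ge h$. If $d(t,v)\le r/2$, then $B(t,8r)\supseteq B(v,r/2)$. Each bit therefore contributes at most $\sum_{t\in B(v,r/2)}\nu_t/\nu(v,r/2)=1$. At most $Q$ bits are read, so $L/8\le2\eta\theta^2\,\mathbb E_PQ$. Substituting the value of $\theta$ proves the claim. □

*Proof of Theorem 7.* Proposition 5 gives $Q^*(d)\ge cTL/\Delta$, so it suffices to prove each second term. If the condition $\kappa\eta h\ge6\Delta\sqrt{2T}$ of Proposition 6 fails, then $\eta h^2/\Delta^2<72T/(\kappa^2\eta)$. In every application below, $1/\eta\le C/\Delta$, so Proposition 5 covers this case. Thus

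$$
Q^*(d)\ge c\,\eta h^2L/\Delta^2 \tag{16}
$$

whenever the other hypotheses of Proposition 6 hold.

For (c), take $\beta=1$, $\eta=1/4$, and $\nu$ uniform on the $J$ updates. Let $\mathcal R=\{r\}$, where $r$ is the power of two in $[\ell/16,\ell/8)$. Then $H=r\sqrt J$ on the support of $\nu$, and (16) gives the claim.

We prove (a) and (b) together, taking $\beta=1$ for (b). Write $\gamma=\gamma(d)$. We may assume $\gamma^2\ge T\Delta$, since otherwise the first term dominates.

*The measure.* We use a fixed-point form of Fernique's duality for majorizing measures (see Bednorz, 2012). For a probability vector $\lambda$ on the updates, let $\bar\lambda$ be its average with the uniform vector. Map $\lambda$ to the set of probability vectors supported on the maximizers of $I_{\bar\lambda}$. This correspondence has nonempty convex values. Its graph is closed, because $I_{\bar\lambda}(t)$ is continuous in $\lambda$. Kakutani's theorem gives a fixed point $\lambda$. Then $\nu=\bar\lambda$ satisfies $\nu_t\ge1/(2T)$ for all $t$, and $\nu\{I_\nu\ge\gamma\}\ge1/2$.

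*The scales.* Let $\mathcal R$ consist of the powers of two $r$ with

$$
\frac{\gamma}{4\sqrt{2T}}\le8r\le\min\{\gamma,1\}.
$$

The ratio of the endpoints is at most $4\sqrt{2\min\{T,1/\Delta\}}$, so $|\mathcal R|\le6\Lambda$.

Fix $t$ with $I_\nu(t)\ge\gamma$. Write $a(r)=a_\nu(t,r)$ and $S=\sum_{i\in\mathbb Z}a(2^i)$. By (12), $S\ge\gamma$. Since $a(r)\le r\sqrt{2T}$, the radii below $\gamma/(4\sqrt{2T})$ contribute at most $\gamma/2$ to $S$. The radii of at least $d(0,t)$ contribute nothing, and $d(0,t)\le\min\{\gamma,1\}$ by (1). Hence $\sum_{r\in\mathcal R}a(8r)\ge S/2$. In particular, $\mathcal R$ is nonempty.

The term of $H(t)$ at scale $r$ equals $2^{-11}a(8r)^3/a(r/2)^2$. Hölder's inequality over the $r\in\mathcal R$ with $8r<d(0,t)$ gives

$$
H(t)\ge2^{-11}\,\frac{\big(\sum a(8r)\big)^3}{\big(\sum a(r/2)\big)^2}\ge2^{-11}\,\frac{(S/2)^3}{S^2}\ge2^{-14}\gamma.
$$

We may therefore take $h=2^{-14}\gamma$.

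*The activity probability.* The sum in (11) is at most $|\mathcal R|$. For $\beta>1$, it is also at most $(1-2^{1-\beta})^{-1}\le2/(\beta-1)$. Hence

$$
\eta=\tfrac14\max\{\beta-1,\ 1/|\mathcal R|\}
$$

satisfies (11), and $1/\eta\le24\Lambda\le24/\Delta$. Equation (16) now proves (a) and (b). □

*Proof of Proposition 8.* The upper bound follows by applying Theorem 3 to each update alone.

For the lower bound, let $b_0$ be uniform on $[0,1]$, let $\xi$ be an independent fair sign, and set $b_t=b_0+\xi\kappa d(0,t)$. Every marginal density is at most one, and $|b_s-b_t|\le\kappa d(s,t)$. As in Step 2 above, $|u_s-u_t|\le2\kappa d(s,t)$. This law $P$ thus lies in $\mathcal P(d)$.

Fix $t$, and put $y=\kappa d(0,t)$ and $\theta=3\Delta/y$. Note that $F_t(p)=p$. Suppose first that $\theta\le1/2$. Define $P'$ by letting $\xi=1$ with probability $(1+\theta)/2$ whenever $|b_0-p|<y$. This lowers the coverage at threshold $p$ by $y\theta=3\Delta$, and $P'\le2P$. As in Step 3, Lemma 11 applies to the $t$th subprocedure. Each bit contributes at most $-\frac12\log(1-\theta^2)\le\theta^2$. Under $P$, that subprocedure therefore makes at least $y^2L/(36\Delta^2)$ evaluations in expectation.

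Sum this bound over such $t$. Every remaining update has $d(0,t)^2/\Delta^2<36/\kappa^2$, so its term is absorbed by Proposition 5. □

## C PROOF FOR STREAMS AND GRIDS

*Proof of Corollary 9.* For a stream, put $k=1/\chi$. In both families, a ball of radius $r\le\varepsilon$ contains of order $1+T(r/\varepsilon)^k$ models. The uniform measure therefore gives the upper bound in

$$
\gamma(d)\asymp\varepsilon\int_0^1\frac{dx}{\sqrt{1/T+x^k}}\asymp
\begin{cases}\varepsilon,&k<2,\\ \varepsilon\log T,&k=2,\\ \varepsilon T^{1/2-1/k},&k>2.\end{cases}
$$

For the lower bound, at least $T/2$ updates have $d(0,t)\ge\varepsilon/2$. For any $\mu$ and any $r<\varepsilon/2$, the average of $\mu(t,r)$ over these updates is at most $(2/T)\max_s|B(s,r)|$. Apply Jensen's inequality to $x\mapsto x^{-1/2}$ and integrate over $r<\varepsilon/2$. The displayed integrand is decreasing, so this range carries at least half of the integral.

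Theorem 3 now gives all the upper bounds on $Q^*(d)$. The lower bounds follow from Theorem 7:

- For streams with $\chi<1$, use part (a) with $\beta=\min\{2,1/\chi\}$.
- For the stream with $\chi=1$, which is also the grid with $k=1$, use part (c) with $J=1$ and $\ell=\varepsilon$.
- For the grid with $k=2$, use part (b).
- For grids with $k\ge3$, use part (c) with $J=T$ and $\ell=\varepsilon/G\asymp\varepsilon T^{-1/k}$.

It remains to give an online schedule for streams. Use one node per checkpoint. If $2^j$ is the largest power of two dividing $t$, give node $t$ level $j$ and parent $t-2^j$. Its subtree lies in $[t,t+2^j)$, and each path contains at most one node of each level. Assign to level $j$ the values

$$
w_j=\varepsilon(2^{j+1}/T)^\chi+2^{1+j/4}\sqrt\Delta,\qquad
c_j=D\,2^{j/2}w_j,\qquad
D=\sum_{j:\,2^j\le T}2^{-j/2}w_j.
$$

The first summand of $w_j$ gives the first condition in (5), and the definition of $D$ gives the second. The third holds because $\frac14\sum_{j\ge0}2^{-j/2}<1$.

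There are at most $T/2^j$ nodes of level $j$. The total weight is therefore at most

$$
TD^2\le C\varepsilon^2\Big(\sum_{j:\,2^j\le T}(2^j/T)^{\chi-1/2}\Big)^2+CT\Delta,
$$

which has order $\Gamma+T\Delta$. Every parent precedes its children. The panel scores of model $t$, the decisions (6) and the threshold (9) can thus all be computed when checkpoint $t$ arrives. Theorem 3 applied to this schedule completes the proof. □
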